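\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\avg}{\operatorname*{avg}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\sf A Gaussian Jensen Inequality and Dimension-Free Semi-Definite Bounds for SOS-Convex Moment Problems with Concave Quadratic Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moment problems with piecewise Sum-of-Squares (SOS)-convex data have exact Semi-Definite Program (SDP) reformulations, but one concave quadratic term makes them NP-hard. We determine how much is lost. Fix an even degree $d\ge4$. We consider measures on all of $\R^m$ and objectives that are minima of polynomial pieces. Each piece and each constraint function is an SOS-convex polynomial of degree at most $d$ minus a non-negative quadratic. We show that the degree-$d$ SDP relaxation is accurate up to multiplying these quadratics by a constant $\kappa_d$ that depends on $d$ alone. Here $\kappa_4=3$ and $\kappa_d=\Theta(d^2)$. For each such $d$, no polynomial-time algorithm achieves a smaller constant unless $\mathrm P=\mathrm{NP}$. The proof strengthens Lasserre's Jensen inequality by replacing the point mass at the mean with a Gaussian. For maximizing a quadratic form over the unit ball of one SOS-convex form of degree $d$, we obtain an SDP ratio of order $d$, equal to $\sqrt3$ for quartics, which is again optimal unless $\mathrm P=\mathrm{NP}$.
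\end{abstract}

\section{Introduction}

Fix an even integer $d\ge4$. For $t\ge0$, we study the moment problem
\begin{equation}\tag{P$_t$}
\inf_\mu\Big\{\E_\mu\Big[\min_{i=1,\dots,r}(g_i-tq_i)\Big]\ :\ \E_\mu[h_j-tp_j]\le\gamma_j,\ j=1,\dots,J\Big\}.
\end{equation}
The polynomials $g_i,h_j$ are SOS-convex of degree at most $d$. The polynomials $q_i,p_j$ are non-negative of degree at most two. The variable $\mu$ is a probability measure on $\R^m$ with finite moments of order $d$. The problem of interest is (P$_1$), and the parameter $t$ serves to measure approximation error.

Huang, Jeyakumar and Li \cite{HJL} proved, under regularity conditions, that problems without the concave terms are solved exactly by one SDP. Their model has a compact projected spectrahedral support and allows each piece to be a maximum of SOS-convex polynomials. They recover an optimal measure by placing one atom at the mean of each piece. This step is justified by Lasserre's Jensen inequality \cite{Las}.

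Collapsing to the mean removes all variance, so this method cannot handle data that reward dispersion. The concave terms in (P$_1$) cover, for example,
\begin{itemize}
\item the worst-case mean of a squared error, or of the largest of several squared errors, under higher-order moment bounds;
\item lower bounds on second moments, combined with upper bounds on higher moments;
\item difference-of-convex pieces such as the double well $\|x\|_2^4-\|x\|_2^2$.
\end{itemize}

For non-convex polynomial data there are convergent SDP hierarchies \cite{NYZZ,DHCLJ}. Approximation ratios for a single SDP are known for particular constraint families. These include the cube \cite{Nes}, intersections of concentric ellipsoids \cite{NRT}, and the $\ell_d$-ball, for which the optimal ratio is $((d-1)!!)^{2/d}$ \cite{KNS,GRSW}. Bhattiprolu, Lee and Naor \cite{BLN} reduce quadratic maximization over a norm of type 2 to approximate separation for a set of covariance matrices. They construct such separation oracles for several structured families of norms. We know of no earlier dimension-free guarantee for general SOS-convex constraints.

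\textbf{Contributions.}
\begin{enumerate}[label=(\roman*)]
\item We prove a Gaussian Jensen inequality. Let $h$ be SOS-convex of degree at most $d$, and let $L$ be a pseudo-expectation of degree $d$ with mean $b$ and covariance $X$. Then
\[
h(b)\ \le\ \E\,h\Big(b+\frac{G}{4d}\Big)\ \le\ L(h),\qquad G\sim N(0,X).
\]
The inequality between the outer terms is Lasserre's. The factor $4d$ has the best possible order.

\item We show that the degree-$d$ relaxation (S) of (P$_1$) satisfies
\[
\val(\mathrm P_{\kappa_d})\le\val(\mathrm S)\le\val(\mathrm P_1),\qquad
\kappa_4=3,\qquad \frac{d(d+2)}8\le\kappa_d\le\frac{27d^2}2,
\]
for all $m$, $r$ and $J$. For every even $d\ge4$, it is NP-hard to obtain such a bound with a smaller constant. Unless $\mathrm P=\mathrm{NP}$, no constant is possible if the supports or inner maxima of \cite{HJL} are added to the model.

\item We bound the SDP ratio for maximizing a quadratic form subject to $h_j\le1$, $j=1,\dots,J$, where the $h_j$ are SOS-convex forms of degree $d$. The bound is $O(d+\log J)$, and for $J=1$ the constant we obtain is optimal unless $\mathrm P=\mathrm{NP}$. We also treat centered moment problems with a quadratic objective and merely convex polynomial constraints. Under boundedness and strict feasibility, we approximate them in polynomial time within the factor $2d^6$ and an arbitrarily small additive error.
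\end{enumerate}

Several ingredients come from earlier work. Gaussian rounding is standard \cite{Nes,KNS}. That polynomial norms have type 2 belongs to the classical theory of smooth norms \cite{DGZ}. For quartic forms and true measures, our inequality follows from El Khadir's generalized Cauchy--Schwarz inequality \cite{ElK}. Our hardness proofs use the smooth label cover scheme of \cite{Khot,GRSW,BRS} and follow Raghavendra's principle of turning bad SDP solutions into hardness gadgets \cite{Rag}.

Two steps are new. One compares the heat operator with a jump operator on the cone of SOS-convex polynomials. The other builds an SOS-convex gadget from independent copies of a pseudo-expectation, which makes the upper and lower bounds agree in every degree.

Section \ref{sec:jensen} proves the inequality, Section \ref{sec:moment} treats (P$_t$), and Section \ref{sec:appl} gives the applications. Section \ref{sec:concl} lists open questions. Appendix \ref{app} contains the label cover argument.

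\section{A Gaussian Jensen Inequality for SOS-Convex Polynomials}\label{sec:jensen}

Throughout, $d=2k\ge4$, and $\R[x]_d$ denotes the polynomials of degree at most $d$. A polynomial $h$ is \emph{SOS-convex} if $\nabla^2h(z)[v,v]:=v^\top\nabla^2h(z)v$ is SOS in $(z,v)$. The SOS and the SOS-convex polynomials in $\R[x]_d$ form closed convex cones. By Taylor's formula with integral remainder, an SOS-convex polynomial minus its affine part is SOS \cite{HN}.

A linear functional $L$ on $\R[x]_d$ is \emph{positive} if $L(u^2)\ge0$ whenever $\deg u\le k$, that is, if its moment matrix $M$ is positive semi-definite. It is a \emph{pseudo-expectation} if also $L(1)=1$. It then has a mean $b=L(x)$ and a covariance $X=L(xx^\top)-bb^\top\succeq0$. We write $G$ for an $N(0,X)$ vector that is independent of all other random variables.

We often use the following fact.
\begin{equation}\label{eq:partial}
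\text{If $u(z,x)$ is SOS and $\deg_xu\le d$, then $L_xu(z,x)$ is SOS in $z$.}
\end{equation}
Indeed, $L_x$ maps the square of $\sum_{|\alpha|\le k}c_\alpha(z)x^\alpha$ to $c(z)^\top Mc(z)$.

A \emph{normalized pair} $(h,L)$, in any dimension, consists of an SOS-convex $h\in\R[x]_d$ with $h(0)=0$ and $\nabla h(0)=0$, and a pseudo-expectation $L$ with mean zero. To such a pair we attach
\[
f(s)=\E\,h(\sqrt s\,G)\quad(s\ge0),\qquad
P(a)=L_{x_1}\cdots L_{x_n}\,h(a_1x_1+\dots+a_nx_n)\quad(a\in\R^n),
\]
where $x_1,\dots,x_n$ are separate vector variables. Appending zeros to $a$ does not change $P(a)$, so we omit $n$ from the notation. Since $h\ge0$, we have $f\ge0$. The standard basis vectors are denoted by $e_i$.

\begin{lemma}[\textbf{Independent copies}]\label{lem:copies}
Let $(h,L)$ be a normalized pair.
\begin{enumerate}[label=(\alph*)]
\item $P$ is SOS-convex and non-negative, and $P(se_i)=L_xh(sx)$. In particular, $P(e_i)=L(h)$.
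\item Let $a^{(\nu)}$ be random vectors of arbitrary dimensions. If $\|a^{(\nu)}\|_\infty\to0$ in probability and $\|a^{(\nu)}\|_2^2\to S$ in law, then $\E f(S)\le\liminf_\nu\E P(a^{(\nu)})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We obtain $\nabla^2P(a)[c,c]$ by applying $L_{x_1}\cdots L_{x_n}$ to the SOS polynomial
$\nabla^2h(\sum a_ix_i)[\sum c_ix_i,\sum c_ix_i]$. It is therefore SOS by \eqref{eq:partial}. Since $P(0)=0$ and $\nabla P(0)=0$, convexity gives $P\ge0$. The formula for $P(se_i)$ is immediate.

(b) Work with formal power series in $\theta$ modulo terms of degree $d+1$. Write $\log L(e^{\theta^\top x})=\sum_{l=2}^d\psi_l(\theta)$, where $\psi_l$ is homogeneous of degree $l$ and $\psi_2=\frac12\theta^\top X\theta$. Put $s_l=\sum_ia_i^l$. Then
\[
L_{x_1}\cdots L_{x_n}\exp\Big(\theta^\top\sum_ia_ix_i\Big)=\exp\Big(\sum_{l=2}^ds_l\psi_l(\theta)\Big).
\]
Hence $P(a)=\Psi(s_2,\dots,s_d)$ for a polynomial $\Psi$ that does not depend on $n$, and $\Psi(s,0,\dots,0)=f(s)$. As $|s_l|\le\|a\|_\infty^{l-2}s_2$, the non-negative variables $P(a^{(\nu)})$ converge in law to $f(S)$. Fatou's lemma gives the claim.
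\end{proof}

Let $\Gamma_n$ be a sum of $n$ independent standard exponential variables, with $\Gamma_0=0$. The next lemma uses standard formulas for orthogonal polynomials \cite{Sze}.

\begin{lemma}[\textbf{Univariate estimates}]\label{lem:uni}
Let $u$ and $F$ be univariate polynomials with $\deg u\le k-1$ and $\deg F\le d$.
\begin{enumerate}[label=(\alph*)]
\item $u(0)^2\le k\int_0^\infty u(t)^2e^{-t}\,dt$.
\item $u(0)^2\le k(k+1)\int_0^1u(t)^2(1-t)\,dt$, with equality for some $u\ne0$.
\item $\E F(\Gamma_n/(9k))\le\max_{[0,1]}F$ for $0\le n\le3k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Normalize the orthogonal polynomials for each weight to have value $1$ at $t=0$. In (a) they are the Laguerre polynomials, of squared norm $1$. In (b) they are the Jacobi polynomials $P_j^{(0,1)}(1-2t)$, of squared norm $1/(2j+2)$. Expand $u$ and apply the Cauchy--Schwarz inequality. The best constants are $\sum_{j<k}1=k$ and $\sum_{j<k}(2j+2)=k(k+1)$.

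For (c), assume $n\ge1$. Gauss quadrature with $k+1$ nodes for the law of $\Gamma_n$ has positive weights and is exact up to degree $2k+1$. Its nodes are the eigenvalues of the symmetric tridiagonal matrix with diagonal $2j+n$ $(0\le j\le k)$ and off-diagonal $\sqrt{j(j+n-1)}$ $(1\le j\le k)$. This matrix is $CC^\top$, where $C$ is bidiagonal with $C_{jj}=\sqrt{j+n}$ and $C_{j,j-1}=\sqrt j$. Since $\|C\|\le\sqrt{k+n}+\sqrt k\le3\sqrt k$, all nodes lie in $[0,9k]$.
\end{proof}

\begin{definition}[\textbf{Admissible scales and the constant $\kappa_d$}]
A random variable $S\ge0$, or its law, is \emph{admissible} if $\E f(S)\le L(h)$ for all normalized pairs. We put
\[
1/\kappa_d=\sup\{\E S: S\text{ is admissible}\}.
\]
\end{definition}

The constant $S=0$ is admissible. Taking $h=x^d$ and the uniform distribution on $\{-1,1\}$ shows that every admissible $S$ has $(d-1)!!\,\E S^k\le1$. By Fatou's lemma, the admissible laws thus form a weakly compact set. The mean is continuous on this set because $k\ge2$. Hence the supremum is attained.

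Translating and subtracting an affine function shows that an admissible $S$ satisfies
\begin{equation}\label{eq:GJ}
\E\,h(b+\sqrt S\,G)\le L(h)
\end{equation}
for every SOS-convex $h\in\R[x]_d$ and every pseudo-expectation $L$ with mean $b$.

\begin{theorem}[\textbf{Gaussian Jensen inequality}]\label{thm:GJ}
For every even $d\ge4$, the constant $S=(4d)^{-2}$ is admissible, and
\[
\frac{d(d+2)}8\le\kappa_d\le\frac{27d^2}2 .
\]
For $d=4$, the constant $S=1/3$ is admissible and $\kappa_4=3$.
\end{theorem}

\begin{proof}
Fix a normalized pair $(h,L)$. For $u,u'\in\R[z]_d$, write $u\succcurlyeq u'$ if $u-u'$ is SOS. Put $\tau=1/(18k)$ and $\alpha=\tau^2/k$. Define operators on $\R[z]_d$ by
\[
\Delta u(z)=L_x\nabla^2u(z)[x,x]=\tr(X\nabla^2u(z)),\qquad
Tu(z)=\int_0^\infty L_xu(z+\tau tx)\,e^{-t}\,dt .
\]
By \eqref{eq:partial}, $T$ preserves sums of squares.

\textbf{[Comparing generators].} Let $u$ be SOS-convex. Two integrations by parts and $L(x)=0$ give
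\[
(T-I)u(z)=\tau^2L_x\int_0^\infty\nabla^2u(z+\tau tx)[x,x]\,e^{-t}\,dt .
\]
Write $\nabla^2u(z+\tau tx)[x,x]=\sum_iu_i(t,z,x)^2$, with $\deg_tu_i\le k-1$ and $\deg_xu_i\le k$. By Lemma \ref{lem:uni}(a),
\[
\int_0^\infty u_i^2e^{-t}\,dt-\frac1k\,u_i(0,z,x)^2
\]
is a positive semi-definite quadratic form in the coefficients of the powers of $t$ in $u_i$. It is therefore SOS in $(z,x)$. Summing over $i$ and using \eqref{eq:partial}, we get $(T-I)u\succcurlyeq\alpha\Delta u$. Equivalently,
\begin{equation}\label{eq:gen}
(I-\alpha\Delta)u\succcurlyeq(2I-T)u\qquad\text{for all SOS-convex }u\in\R[z]_d .
\end{equation}

\textbf{[Comparing resolvents].} Both $\Delta$ and $T-I$ lower the degree, so we may define
\[
A=(I-\alpha\Delta)^{-1}=\sum_{j\ge0}\alpha^j\Delta^j,\qquad
B=(2I-T)^{-1}=\sum_{j\ge0}2^{-j-1}T^j .
\]
The operator $B$ preserves sums of squares. Since $\E u(z+\sqrt s\,G)=e^{s\Delta/2}u(z)$ and $\E\Gamma_1^j=j!$, we have $Au(z)=\E u(z+\sqrt{2\alpha\Gamma_1}\,G)$. Hence $A$ preserves SOS-convexity.

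For an SOS-convex $u$, apply \eqref{eq:gen} to $Au$ and then apply $B$. This gives $Bu\succcurlyeq Au$. Induction yields $B^nh\succcurlyeq A^nh$ for all $n$, because
$B^{n+1}h\succcurlyeq BA^nh\succcurlyeq A^{n+1}h$. Evaluating at $z=0$, we obtain
\begin{equation}\label{eq:res}
\E f(2\alpha\Gamma_n)=A^nh(0)\le B^nh(0)=\E P(\tau\xi_1,\dots,\tau\xi_N).
\end{equation}
Here the $\xi_i$ are independent standard exponentials. The count $N$ is independent of them and is a sum of $n$ independent variables, each equal to $j\ge0$ with probability $2^{-j-1}$.

\textbf{[Reduction to one variable].} Put $F(s)=L_xh(sx)$. A vector $a\ge0$ with coordinate sum $s$ is a convex combination of the vectors $se_i$. So $P(a)\le F(s)$ by Lemma \ref{lem:copies}(a). The Laplace transform of $\xi_1+\dots+\xi_N$ is
\[
\Big(\sum_{j\ge0}2^{-j-1}(1+\lambda)^{-j}\Big)^n=\Big(\frac12+\frac1{2(1+2\lambda)}\Big)^n .
\]
Thus the law of $\tau(\xi_1+\dots+\xi_N)$ is a mixture of the laws of $2\tau\Gamma_l=\Gamma_l/(9k)$, $0\le l\le n$.

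Take $n=3k$. Since $F$ is convex and $F(0)=0\le F(1)$, Lemma \ref{lem:uni}(c) bounds \eqref{eq:res} by $F(1)=L(h)$. Therefore
\[
S_0=2\alpha\Gamma_{3k}=\frac{\Gamma_{3k}}{162k^3}
\]
is admissible. Its mean is $1/(54k^2)$, so $\kappa_d\le27d^2/2$.

Log-convexity of the Gamma function gives $(\E\sqrt{\Gamma_n})^2\ge n-\frac12$. Hence, for $k\ge2$,
\[
(\E\sqrt{S_0})^2\ge\frac{3k-\frac12}{162k^3}\ge\frac1{64k^2}=\frac1{(4d)^2}.
\]
The function $c\mapsto f(c^2)=\E h(cG)$ is convex and non-decreasing on $[0,\infty)$. It follows that $f((4d)^{-2})\le\E f(S_0)\le L(h)$.

\textbf{[Lower bound].} Let $u\neq0$ attain equality in Lemma \ref{lem:uni}(b). Define $h_0$ by $h_0''=u^2$ and $h_0(0)=h_0'(0)=0$. Then $h_0(1)=u(0)^2/(k(k+1))>0$. Take $h(x)=\rho^2h_0(x/\rho)$, and let $L$ be the mean-zero distribution on $\{\rho,-1/\rho\}$. It has variance $1$ and gives mass $1/(1+\rho^2)$ to $\rho$.

As $\rho\to\infty$, we have $L(h)\to h_0(1)$ and $f(s)\to s\,u(0)^2/2$. By Fatou's lemma, every admissible $S$ has $\E S\le2/(k(k+1))$. Thus $\kappa_d\ge d(d+2)/8$.

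\textbf{[Quartics].} Let $d=4$, and write $h=h_2+h_3+h_4$ as a sum of forms. Let $\tilde h_4$ be the symmetric multilinear form of $h_4$, and put $D=L_xL_y\tilde h_4(x,x,y,y)$. Wick's formula gives $f(s)=sL(h_2)+3s^2D$. As $f\ge0$, we have $D\ge0$. Terms that are linear in $x$ or in $y$ vanish under $L_xL_y$, so
\[
0\le L_xL_y\,\nabla^2h\Big(\frac{x+y}2\Big)[x-y,x-y]=4L(h_2)+6L(h_3)+6L(h_4)-6D .
\]
Consequently,
\begin{equation}\label{eq:quartic}
L(h)\ \ge\ \tfrac13L(h_2)+D\ =\ \tfrac13f(1)\ \ge\ f(1/3).
\end{equation}
So $S=1/3$ is admissible, which matches the lower bound $\kappa_4\ge3$.
\end{proof}

Homogeneous polynomials allow a smaller constant. Let $\kappa_d^\circ$ be the least $c\geq0$ such that $\E h(G)\le c^kL(h)$ for all normalized pairs in which $h$ is a form of degree $d$.

\begin{theorem}[\textbf{SOS-convex forms}]\label{thm:forms}
For every even $d\ge4$, we have $d/e\le\kappa_d^\circ\le ed$. Moreover, $\kappa_4^\circ=\sqrt3$.
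\end{theorem}

\begin{proof}
The form $h=x^d$ and the uniform distribution on $\{-1,1\}$ give $(\kappa_d^\circ)^k\ge(d-1)!!$. By concavity of the logarithm, $\log(d-1)!!\ge\frac12\int_0^d\log t\,dt=k\log(d/e)$. This proves the lower bounds. The bound $\kappa_4^\circ\le\sqrt3$ follows from \eqref{eq:quartic}.

For the general upper bound, consider $P$ on $\R^k$. It is a convex form of degree $2k$ with $P(\pm e_i)=L(h)$, so $0\le P(a)\le\|a\|_1^{2k}L(h)$. Take the central second difference at $0$, with step one, in each of the $k$ variables. This kills every monomial of degree $2k$ except $a_1^2\cdots a_k^2$. The result is therefore the constant $\partial_1^2\cdots\partial_k^2P=\Delta^kh$.

The difference formula uses points of $\{-1,0,1\}^k$, with coefficients of total absolute value $4^k$. Hence
\[
\E h(G)=\frac{\Delta^kh}{2^kk!}\le\frac{2^kk^{2k}}{k!}\,L(h)\le(ed)^kL(h).\qedhere
\]
\end{proof}

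\begin{remark}
Suppose that $L$ is integration against a probability measure. Then the proofs of the upper bounds remain valid with ``SOS'' replaced by ``non-negative''. The explicit inequalities above thus hold for all convex polynomials in this case.
\end{remark}

\section{Moment Problems with Concave Quadratic Terms}\label{sec:moment}

We associate with (P$_1$) the relaxation
\begin{equation}\tag{S}
\inf\Big\{\sum_{i=1}^rL_i(g_i-q_i)\ :\ \sum_{i=1}^rL_i(1)=1,\ \ \sum_{i=1}^rL_i(h_j-p_j)\le\gamma_j,\ j=1,\dots,J\Big\},
\end{equation}
where $L_1,\dots,L_r$ are positive functionals on $\R[x]_d$. This is an SDP with $r$ blocks of order $\binom{m+k}{k}$, so it has polynomial size for fixed $d$. It is the recovery program of \cite{HJL} written for our data, without a support constraint.

\begin{theorem}[\textbf{Dimension-free bound and recovery of a measure}]\label{thm:main}
We have
\[
\val(\mathrm P_{\kappa_d})\le\val(\mathrm S)\le\val(\mathrm P_1).
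\]
More precisely, let $(L_i)$ be feasible for {\rm(S)}, and put $\pi_i=L_i(1)$. When $\pi_i>0$, let $b_i$ and $X_i$ be the mean and covariance of $L_i/\pi_i$, and let $G_i\sim N(0,X_i)$. Let $S$ be admissible and independent of the $G_i$, with $w=\E S>0$. Then
\[
\widehat\mu=\sum_{i:\,\pi_i>0}\pi_i\,\mathrm{Law}(b_i+\sqrt S\,G_i)
\]
is feasible for {\rm(P$_{1/w}$)}, and its objective value is at most that of $(L_i)$ in {\rm(S)}.
\end{theorem}

\begin{proof}
\textbf{[Relaxation].} Let $\mu$ be feasible for (P$_1$). Partition $\R^m$ according to the first index at which $\min_i(g_i-q_i)$ is attained. Let $L_i$ be integration against $\mu$ over the $i$-th cell. Then $(L_i)$ is feasible for (S) and has the same objective value.

\textbf{[Recovery].} Suppose first that $\pi_i=0$. By the Cauchy--Schwarz inequality, $L_i$ vanishes in degrees at most $k$, and hence on quadratics. Also $L_i$ is non-negative on SOS-convex polynomials, since each is affine plus SOS. Discarding such an $L_i$ therefore preserves feasibility and does not increase the objective.

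For $\pi_i>0$, put $\omega_i=b_i+\sqrt S\,G_i$. This vector has finite moments of order $d$, since $\E S^k<\infty$. Let $h\in\R[x]_d$ be SOS-convex, and let $q$ be a non-negative quadratic with quadratic part $x^\top Qx$. Since $w\le1$ and $q(b_i)\ge0$,
\[
\E q(\omega_i)=q(b_i)+w\tr(QX_i)\ \ge\ w\,L_i(q)/\pi_i .
\]
Together with \eqref{eq:GJ}, this gives
\[
\pi_i\,\E\big[(h-q/w)(\omega_i)\big]\le L_i(h-q).
\]
Summing this over $i$ for $(h,q)=(h_j,p_j)$ proves feasibility. For the objective, bound the minimum by its $i$-th piece on the $i$-th component of $\widehat\mu$, and take $(h,q)=(g_i,q_i)$. Finally, choose $S$ with $\E S=1/\kappa_d$.
\end{proof}

For quartic data one may take the Gaussian mixture $\widehat\mu=\sum_i\pi_iN(b_i,X_i/3)$. In every degree, $\sum_i\pi_iN(b_i,X_i/(4d)^2)$ gives the constant $16d^2$. If all $q_i$ and $p_j$ vanish, the theorem says that (S) is exact.

A basic special case is the worst-case mean of a non-negative quadratic $q$:
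\begin{equation}\tag{Q}
\sup_\mu\big\{\E_\mu[q]\ :\ \E_\mu[h_j]\le\gamma_j,\ j=1,\dots,J\big\}.
\end{equation}
By Theorem \ref{thm:main}, the SDP bound for a feasible instance lies between $\val(\mathrm Q)$ and $\kappa_d\val(\mathrm Q)$. To show that this cannot be improved, we use the following lemma. It is in essence contained in \cite{GRSW,BRS}, and Appendix \ref{app} gives a proof. We write $\avg_v$ for the uniform average over a finite set $V$.

\begin{lemma}[\textbf{Hard subspaces}]\label{lem:sub}
For every $\delta>0$ there is an integer $R$ with the following property. Given a finite set $V$ and a rational subspace $W\subseteq(\R^R)^V$, it is NP-hard to distinguish between these two cases.
\begin{enumerate}[label=(\Roman*)]
\item Some $y\in W$ has $y_v\in\{e_1,\dots,e_R\}$ for every $v\in V$.
\item Every $y\in W$ satisfies $\avg_v\|y_v\|_\infty\le\delta\,(\avg_v\|y_v\|_2^2)^{1/2}$.
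\end{enumerate}
\end{lemma}

Powers of affine functions with exponent $d$ are SOS-convex and span $\R[x]_d$. The SOS-convex cone thus has interior points, and its rational points are dense in it. The same holds within the space of forms of degree $d$.

\begin{theorem}[\textbf{Optimality in every degree}]\label{thm:hard}
Fix an even $d\ge4$ and $0<\varepsilon<1-1/\kappa_d$. Consider instances of {\rm(Q)} with rational data and SOS-convex constraints of degree at most $d$. It is NP-hard to distinguish
\[
\val(\mathrm Q)\ge1\qquad\text{from}\qquad\val(\mathrm Q)\le1/\kappa_d+\varepsilon ,
\]
even with a number of constraints that depends only on $d$ and $\varepsilon$. Consequently, if $1\le t<\kappa_d$ and $\mathrm P\ne\mathrm{NP}$, no polynomial-time algorithm always returns a number between $\val(\mathrm P_t)$ and $\val(\mathrm P_1)$.
\end{theorem}

\begin{proof}
\textbf{[Finitely many witnesses].} Let $\mathcal C$ be the set of laws of variables $S\ge0$ with $\E S^k\le1$ and $\E S\ge1/\kappa_d+\varepsilon$. This set is weakly compact and contains no admissible law. For each normalized pair, the condition $\E f(S)>L(h)$ is weakly open, because $f$ is continuous and non-negative.

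Hence there are finitely many normalized pairs $(h^j,L^j)$, with associated functions $f_j$ and $P_j$, such that every law in $\mathcal C$ satisfies
\begin{equation}\label{eq:wit}
\E f_j(S)>c_j:=L^j(h^j)\quad\text{for some }j .
\end{equation}

\textbf{[Choice of $\delta$].} We claim that there is a $\delta>0$ for which the following holds. If a random vector $a$, of any dimension, satisfies
\begin{equation}\label{eq:spread}
\E\|a\|_\infty\le\delta,\qquad\E\|a\|_2^d\le1,\qquad\E P_j(a)\le c_j+5\delta\ \text{ for all }j,
\end{equation}
then $\E\|a\|_2^2<1/\kappa_d+\varepsilon$.

Otherwise, take counterexamples with $\delta\to0$. Along a subsequence, $\|a\|_2^2$ converges in law to a variable $S$ whose law lies in $\mathcal C$. Lemma \ref{lem:copies}(b) gives $\E f_j(S)\le c_j$ for all $j$. This contradicts \eqref{eq:wit}.

\textbf{[The reduction].} Apply Lemma \ref{lem:sub} with this $\delta$. Choose rational SOS-convex polynomials $\widetilde P_j$ on $\R^R$, of degree at most $d$, with $|\widetilde P_j-P_j|\le\delta(1+\|a\|_2^d)$. Choose rational numbers $\gamma_j\in[c_j+2\delta,c_j+3\delta]$. These choices depend only on $d$ and $\varepsilon$. Given $W$, parametrized by a rational basis, form the problem
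\[
\sup_\mu\Big\{\E_\mu\avg_v\|y_v\|_2^2\ :\ \E_\mu\avg_v\|y_v\|_2^d\le1,\ \ \E_\mu\avg_v\widetilde P_j(y_v)\le\gamma_j\ \text{ for all }j\Big\}
\]
over measures on $W$. This instance of (Q) can be written down in polynomial time. The point mass at $0$ is feasible.

In case (I), the point mass at $y$ has value $1$. It is feasible because $P_j(e_i)=c_j$ for every $i$.

In case (II), let $\mu$ be feasible. Draw $y$ from $\mu$, and draw $v$ uniformly and independently. Then $a=y_v$ satisfies \eqref{eq:spread}. Hence $\mu$ has value less than $1/\kappa_d+\varepsilon$.

For the last assertion, choose $\varepsilon$ with $t(1/\kappa_d+\varepsilon)<1$. View the instance as (P$_1$) with $r=1$, $g_1=0$ and all $p_j=0$. Then $\val(\mathrm P_t)=-t\val(\mathrm Q)$, so the algorithm would separate the two cases.
\end{proof}

\begin{remark}[Supports and inner maxima]
Put $q(y)=\avg_v\|y_v\|_2^2$ and $g(y)=\max_v\|y_v\|_1^2$. The function $g$ is a maximum of polynomially many squares of linear forms. In case (I), we have $q=g=1$ at some point of $W$. In case (II), we have $q\le\sqrt g\,\avg_v\|y_v\|_\infty\le\delta\sqrt{gq}$, so $q\le\delta^2g$ on $W$.

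Hence no constant can be achieved in polynomial time, unless $\mathrm P=\mathrm{NP}$, if the model allows the polytope $\{g\le1\}$ as a support or allows $g-2tq$ as a piece.
\end{remark}

\section{Applications to Quadratic Maximization and Convex Constraints}\label{sec:appl}

\textbf{Quadratic maximization.} Let $q$ be a quadratic form, possibly indefinite. Let $h_1,\dots,h_J$ be SOS-convex forms of degree $d$. Put
\[
\mathrm{opt}=\sup\{q(x):h_j(x)\le1\ \forall j\},\qquad
\mathrm{sdp}=\sup\{L(q):L(h_j)\le1\ \forall j\},
\]
where $L$ ranges over pseudo-expectations on $\R[x]_d$. The next result is a counterpart, for SOS-convex forms, of the bounds in \cite{NRT,KNS,GRSW}. Its hardness part was known for $d=4$ from the $\ell_4$-ball \cite{GRSW}.

\begin{theorem}[\textbf{SDP ratios for polynomial norms}]\label{thm:groth}
Let $d\ge4$ be even, and assume that $\mathrm{opt}<\infty$. Then
\[
\mathrm{opt}\le\mathrm{sdp}\le\Big(\sqrt{ed}+e\sqrt{2+2\log J}\Big)^2\,\mathrm{opt}.
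\]
For $J=1$ we have $\mathrm{sdp}\le\kappa_d^\circ\,\mathrm{opt}$, and it is NP-hard to approximate $\mathrm{opt}$ within any fixed factor smaller than $\kappa_d^\circ$.
\end{theorem}

\begin{proof}
\textbf{[Upper bounds].} Point evaluations show that $\mathrm{opt}\le\mathrm{sdp}$. Let $L$ be feasible. Averaging $L$ with its image under $x\mapsto-x$, we may assume that its mean is zero. The functions $N_j=h_j^{1/d}$ are seminorms, and homogeneity gives $q\le\mathrm{opt}\cdot\max_jN_j^2$. Hence
\[
L(q)=\E q(G)\le\mathrm{opt}\cdot\E\max_jN_j(G)^2 .
\]
Moreover, $\E N_j(G)^2\le(\E h_j(G))^{1/k}\le\kappa_d^\circ$. This settles the case $J=1$.

Write $G=X^{1/2}\xi$ with $\xi$ standard Gaussian. Let $\lambda_j$ be the Lipschitz constant of $N_j\circ X^{1/2}$, which is its maximum on the unit sphere. Condition on the component of $\xi$ along a maximizing direction. Jensen's inequality gives $\E h_j(G)\ge(d-1)!!\,\lambda_j^d\ge(d/e)^k\lambda_j^d$. By Theorem \ref{thm:forms}, $\lambda_j\le e$.

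Gaussian concentration \cite{BLM} now gives $\mathbb P(N_j(G)>\sqrt{ed}+e\sqrt s)\le e^{-s/2}$ for $s\ge0$. By the union bound,
\[
\E\max_j\big(N_j(G)-\sqrt{ed}\big)_+^2\le e^2\int_0^\infty\min(1,Je^{-s/2})\,ds=e^2(2+2\log J).
\]
Minkowski's inequality yields the stated bound.

\textbf{[Hardness].} Fix $1<\theta<\kappa_d^\circ$ and a rational $\eta\in(0,1)$. Choose a normalized pair with $h$ a form of degree $d$, $L(h)=1$ and $f(s)\ge(\theta s)^k$. There is a $\delta>0$ such that every random vector $a$ with
\[
\E\|a\|_\infty\le\delta(\E\|a\|_2^2)^{1/2},\qquad\E\big[P(a)+\eta\|a\|_2^d\big]\le1+2\eta
\]
satisfies $\E\|a\|_2^2\le(1+3\eta)/\theta$. Indeed, counterexamples with $\delta\to0$ would have $\E\|a\|_2^d\le3/\eta$. A subsequential limit $S$ of $\|a\|_2^2$ would then satisfy $\E[\theta S]\ge1+3\eta$. But Lemma \ref{lem:copies}(b) gives $\E[(\theta S)^k]\le1+2\eta$, which contradicts Jensen's inequality.

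Apply Lemma \ref{lem:sub} with this $\delta$. Choose a rational SOS-convex form $\widetilde P$ on $\R^R$ with $P+\eta\|a\|_2^d\le\widetilde P\le P+2\eta\|a\|_2^d$. Maximize $\avg_v\|y_v\|_2^2$ over $y\in W$, subject to $\avg_v\widetilde P(y_v)\le1+2\eta$. The value is at least $1$ in case (I), and at most $(1+3\eta)/\theta$ in case (II). Let $\theta\uparrow\kappa_d^\circ$ and $\eta\downarrow0$.
\end{proof}

\textbf{Constraints that are convex but not SOS-convex.} For such constraints, our rounding argument does not apply to pseudo-expectations. A dimension-free ratio is still available through approximate separation of covariance matrices. This strategy is due to \cite{BLN}; we supply the oracle.

Let $\mathcal X$ be the convex set of covariance matrices of mean-zero measures, with finite moments of order $d$, that satisfy $\E_\mu[h_j]\le\gamma_j$ for all $j$.

\begin{theorem}[\textbf{General convex polynomials}]\label{thm:convex}
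Fix an even $d\ge4$. Let $h_j\in\R[x]_d$ be convex with $h_j(0)<\gamma_j$, and let $Q$ be symmetric. Assume that the data are rational and that $\mathcal X$ lies in a ball of given radius $\rho\ge1$ about $0$. For $\varepsilon\in(0,1)$, one can compute $X\succeq0$ such that $N(0,X)$ satisfies all constraints and
\[
\tr(QX)\ge\frac1{2d^6}\sup_{Y\in\mathcal X}\tr(QY)-\varepsilon .
\]
The running time is polynomial in the input size, $\log\rho$ and $\log(1/\varepsilon)$.
\end{theorem}

\begin{proof}
Subtract affine parts and rescale, so that $h_j(0)=0$, $\nabla h_j(0)=0$ and $\gamma_j=1$. Then $h_j\ge0$. By Wick's formula, Gaussian expectations of polynomials of degree at most $d$ can be computed exactly in polynomial time.

\textbf{[Separation].} Let $X\succeq0$ be rational, and let $G\sim N(0,X)$. Suppose that $\Phi:=\E h(G)>1$ for some $h=h_j$. Compute the matrix
\[
\Lambda=\int_0^1(1-s)^2\,\E\nabla^2h(sG)\,ds .
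\]
Non-negative univariate polynomials are SOS. So Taylor's formula and Lemma \ref{lem:uni}(b) give
\[
\nabla^2h(z)[v,v]\le k(k+1)\big(h(z+v)-h(z)-\nabla h(z)^\top v\big).
\]
Let $\omega$ be feasible and independent of $G$, with covariance $Y$. Substitute $z=sG$ and $v=(1-s)\omega$, and take expectations. The gradient term vanishes, $h(z)\ge0$, and convexity gives $\E h(z+v)\le s\Phi+1-s\le\Phi$. Integration over $s$ yields
\[
\tr(\Lambda Y)\le k(k+1)\Phi\qquad\text{for all }Y\in\mathcal X.
\]

Next, the polynomial $\varphi(s)=\E h(sG)$ increases from $0$ to $\Phi$ on $[0,1]$. Markov's polynomial inequality, applied to $\varphi-\Phi/2$, gives $\varphi'\le d^2\Phi$ there. Gaussian integration by parts gives $\varphi'(s)=s\tr(X\,\E\nabla^2h(sG))$. Therefore
\[
\tr(\Lambda X)\ge\int_0^1(1-s)^2\varphi'(s)\,ds=2\int_0^1(1-s)\varphi(s)\,ds\ge2\Phi\int_0^{1/d^2}u(1-d^2u)\,du=\frac\Phi{3d^4}.
\]
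Since $3k(k+1)<2d^2$, the matrix $\Lambda$ strictly separates $X$ from $\mathcal K=\mathcal X/(2d^6)$.

\textbf{[Optimization].} Each $\E h_j(G)$ is a polynomial in $X$ without constant term. So $\mathcal K$ contains a ball of radius $2^{-\mathrm{poly}}$. Consequently, the set $\mathcal K_c=\{Y\in\mathcal K:\tr(QY)\ge c\}$ has volume at least $2^{-\mathrm{poly}}$ whenever $c\le\sup_{\mathcal K}\tr(QY)-\varepsilon/2$.

Run the ellipsoid method \cite{GLS} for $\mathcal K_c$. Accept a query $X$ if $X\succeq0$, $\tr(QX)\ge c$ and $N(0,X)$ is feasible. Every other query can be separated from $\mathcal K_c$. In polynomial time, the method either accepts a point or certifies that $c>\sup_{\mathcal K}\tr(QY)-\varepsilon/2$. Bisection on $c$, starting from the feasible point $X=0$, completes the proof.
\end{proof}

\section{Conclusion and Outlook}\label{sec:concl}

For measures on $\R^m$ and polynomial pieces, the SDP that solves SOS-convex moment problems exactly remains useful when concave quadratic terms are added. Its loss is bounded in terms of the degree alone. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method has a better worst-case guarantee.

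The concave terms cannot be taken quartic. The supremum of $\E\|A\omega\|_4^4$ subject to $\E\|\omega\|_4^4\le1$ equals $\|A\|_{4\to4}^4$, which is NP-hard to approximate within any constant \cite{BV}.

Two questions remain open. First, we identify $\kappa_d$ and $\kappa_d^\circ$ as the approximation thresholds in every even degree $d\ge4$, but we know their values only for $d=4$. Is the bound $\kappa_d\ge d(d+2)/8$ an equality for larger $d$? Second, the factor in Theorem \ref{thm:convex} is unlikely to be sharp. Do convex and SOS-convex constraints have the same threshold?

\appendix
\section{Hard Subspaces}\label{app}

We prove Lemma \ref{lem:sub} from two published results.

The PCP theorem \cite{ALMSS} provides an $\eta>0$ with the following property. For 3CNF formulas with three distinct variables per clause, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\eta$-fraction of the clauses.

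In the clause--variable game, one player receives a random clause and answers with one of its seven satisfying assignments. The other receives a random variable of that clause and answers with a bit. They win if their answers agree. For formulas of the second kind, the value of this game is at most $1-\eta/3$. By the parallel repetition theorem \cite{Raz}, its $t$-fold repetition then has value at most $\beta^t$, where $\beta<1$ depends only on $\eta$.

\begin{proof}[Proof of Lemma \ref{lem:sub}]
Assume $\delta<1$, and put $\theta=\delta/2$. Choose $t$ with $\beta^t<\theta^6/128$. Put $M=4^{2t+3}\theta^{-4}$, and choose an integer $N\ge4M^2t/\theta^2$.

\textbf{[Construction].} Let $V$ be the set of $N$-tuples of clauses. A label of $v\in V$ is a tuple of satisfying assignments, one for each entry. There are $R=7^N$ labels.

Form a random question $u$ from $v$ as follows. Choose a uniform $t$-subset of the positions, and replace each clause in these positions by one of its variables, chosen uniformly. A label of $u$ assigns a bit to each of these variables and a satisfying assignment to each remaining clause.

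Restriction gives a map $\pi_{vu}$ from labels of $v$ to labels of $u$, whose fibers have size at most $4^t$. Two distinct labels of $v$ differ in some position, so they have the same image with probability at most $t/N$.

Let $W$ consist of those $y\in(\R^R)^V$ for which every sum
\[
y_u(b):=\sum_{a:\,\pi_{vu}(a)=b}y_v(a)
\]
is the same for all $v$ from which $u$ can arise. These are polynomially many rational linear equations. A satisfying assignment of the formula gives a vector as in case (I).

\textbf{[Soundness].} Let the formula be of the second kind. Suppose that some $y\in W$ has $\avg_v\|y_v\|_2^2=1$ and $\avg_v\|y_v\|_\infty>2\theta$. Draw $v$ uniformly, and draw $u$ from $v$. By the Cauchy--Schwarz inequality, $\|y_v\|_\infty\ge\theta$ with probability at least $\theta^2$. By Markov's inequality, $\|y_v\|_2>2/\theta$ with probability at most $\theta^2/4$.

Call a label $a$ of $v$ \emph{heavy} if $|y_v(a)|\ge\theta4^{-t-1}$. When $\|y_v\|_2\le2/\theta$, there are at most $M$ heavy labels. Two of them then share an image with probability at most $M^2t/N\le\theta^2/4$. Hence, with probability at least $\theta^2/2$,
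\[
\|y_v\|_\infty\ge\theta,\qquad\|y_v\|_2\le2/\theta,\qquad\pi_{vu}\text{ is injective on the heavy labels}.
\]

Assume that this event occurs, and let $a_v$ be a fixed maximizer of $|y_v(a)|$. The labels of a fiber that are not heavy contribute at most $\theta/4$ in absolute value. So the list
\[
\mathcal L_u=\{b:|y_u(b)|\ge\theta/2\}
\]
contains $\pi_{vu}(a_v)$. Every member of this list is the image of a label $a$ with $|y_v(a)|\ge\theta/4$. Therefore $|\mathcal L_u|\le64/\theta^4$.

Let the first player answer $a_v$. Let the second answer a uniform element of $\mathcal L_u$, or any label if the list is empty. Their answers agree with probability at least $\theta^6/128$. Now fix the set of $t$ positions, the clauses outside it, and the second player's randomness in the most favorable way. This gives a strategy for the $t$-fold repeated game whose value exceeds $\beta^t$, a contradiction. So case (II) holds.
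\end{proof}

\end{document}
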